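# Classifying the Exact Inference Capacity of GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can imitate belief propagation, but belief propagation is itself only an approximation. This paper asks for which graphical models a GNN can output the *true* posterior on every graph. We answer this for every finite set of nonnegative potentials, of any arity, on a finite state space. Message passing networks are exact if and only if belief propagation is exact. Subgraph GNNs with one marked node are exact if and only if the potentials are balanced and their supports are preserved by a majority operation. For these models, a concave reweighted Bethe functional gives the exact log-partition function. Every other model requires GNNs of order linear in the number of nodes, already on graphs of bounded degree. When node features can carry soft evidence, the same boundary governs approximate inference at any fixed order. We also obtain an unconditional Weisfeiler-Lehman dichotomy for all nonnegatively weighted counting constraint satisfaction problems.

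## 1 INTRODUCTION

The expressive power of GNNs is usually measured by the Weisfeiler-Lehman (WL) tests (Morris et al., 2019). For node classification and link prediction there is a more direct measure. If the data come from a Markov random field (MRF), the ideal prediction is a posterior marginal, and one can ask whether the network is able to produce it.

Xu & Zou (2024) developed this view into a hierarchy. They showed that message passing networks (MPNNs), subgraph GNNs and higher-order GNNs can reproduce the Bethe approximation of increasingly complex MRFs. On the true posterior, they proved that exact inference in *all* MRFs requires distinguishing all non-isomorphic graphs. That proof uses more than $2^{n^2}$ latent states on $n$ nodes. It therefore does not say what happens for a given model, such as the Ising model, or whether stronger GNNs solve more models.

In this study we fix the model and let the graph vary. We find that only three levels of the hierarchy occur: message passing, one marked node, and linear order. In particular, raising the order of a GNN from 3 to any $o(n)$ makes no additional model exactly solvable. At each of the first two levels, a GNN is exact precisely when a corresponding variational method is.

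In the second part, we extend the classification to approximate inference and to partition functions. The latter gives a counterpart, for counting logic, of the complexity dichotomies of Bulatov (2013), Dyer & Richerby (2013) and Cai et al. (2016). Its boundary is different, and it needs no complexity assumption. Earlier work is discussed in Appendix A, and all proofs are in Appendices B–E.

## 2 BACKGROUND

We use $\{\{\}\}$ for multisets. We identify each architecture with the coloring that it simulates. A color records all rounds of refinement, so colors can be compared across graphs. MPNNs correspond to 1-WL, and $k$-GNNs correspond to $k$-WL. We index the tests as Xu & Zou do, so for $k\ge2$ the $k$-WL test matches counting logic with $k$ variables. The color of a node $v$ is that of $(v,\dots,v)$.

**Subgraph GNNs.** An ESAN with node marking (Bevilacqua et al., 2022) keeps one copy of the graph for each marked node $u$. The color $c_v(u)$ of $v$ in that copy starts as the label of $v$ together with $\mathbf 1_{v=u}$. It is updated by

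$$c_v(u)\leftarrow\big(c_v(u),\ \{\{c_w(u)\mid w\in\mathcal N(v)\}\},\ c_v,\ \{\{c_w\mid w\in\mathcal N(v)\}\}\big),\qquad c_v=\{\{c_v(u)\}\}_u .$$

These colors are determined by 3-WL (Frasca et al., 2022).

**Pebble games.** In a round of the bijective $k$-pebble game, Spoiler lifts one of $k$ pairs of pebbles, Duplicator chooses a bijection between the two graphs, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism. If she wins with all pairs starting on $(v,v')$, then $v,v'$ have the same $k$-WL color and $k$-WL does not distinguish the graphs (Cai et al., 1992; Hella, 1996).

## 3 A CLASSIFICATION OF GRAPHICAL MODELS

### 3.1 THE PROBABILISTIC FORMULATION

Let $D$ be a finite set of latent states. A *model* $\Gamma$ is a finite set of nonnegative real potentials on $D$, each of arity at least one. Node features enter as unary potentials. Observed labels enter as *evidence* potentials $\delta_a(z)=\mathbf 1_{z=a}$.

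An *instance* $I$ consists of a finite set $V$ of variables and finitely many factors. Each factor $f$ has a potential $\Psi_f\in\Gamma\cup\{\delta_a\mid a\in D\}$ and a scope $(f_1,f_2,\dots)$ of variables, possibly with repetitions. Put

$$w(z)=\prod_f\Psi_f(z_f),\qquad Z=\sum_{z\in D^V}w(z),\qquad R=\{z\mid w(z)>0\}.$$

Elements of $R$ are *solutions*. The instance is *feasible* if $Z>0$, and its posterior is then $p=w/Z$, with node marginals $p_i$. We write $R_i$, $R_{ij}$ and $R_f$ for the projections of $R$ to a variable, a pair and a scope.

The GNN receives the factor graph. This has a node for every variable, every factor $f$ and every *port* $(f,r)$. The port is adjacent to $f$ and $f_r$. Labels give the type of each node, the potential of each factor and the position $r$ of each port.

### 3.2 METRICS FOR EVALUATING GNNS

**Definition 1.** A class of GNNs is *exact for* $\Gamma$ if, over all feasible instances, $p_i$ is a function of the color of $i$.

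Equivalently, for every $n$ some network of the class outputs all node marginals on all feasible instances with at most $n$ nodes. We call belief propagation (BP) exact for $\Gamma$ if, with parallel updates from uniform messages, its beliefs converge to the $p_i$ on every feasible instance.

A nonnegative matrix is *block-rank-1* if any two rows are proportional or have disjoint supports. Following Cai et al. (2016), $\Gamma$ is *balanced* if the matrix

$$M(z_A,z_{A'})=\sum_{z_{V\setminus(A\cup A')}}w(z)\tag{1}$$

is block-rank-1 for every instance and all disjoint $A,A'\subseteq V$. Allowing evidence does not change this condition, since evidence only selects a submatrix of such a matrix.

An operation $m:D^3\to D$ is a *polymorphism* if the support of every potential is closed under applying $m$ coordinatewise. It is a *majority* operation if $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$.

**Definition 2.** A model is *tame* if it is balanced and has a majority polymorphism.

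**Theorem 3.** *Every model $\Gamma$ falls into exactly one of the following cases.*

1. *BP is exact. Then $\Gamma$ is tame and MPNNs are exact.*
2. *$\Gamma$ is tame and BP is not exact. Then MPNNs are not exact, but ESANs with node marking are exact, and hence so are 3-GNNs.*
3. *$\Gamma$ is not tame. Then exact inference on graphs with at most $n$ nodes requires $k$-GNNs with $k=\Omega(n)$, even at bounded degree.*

*Remark.* Boolean equality and disequality constraints belong to case 1. Adding a nonuniform positive unary potential moves them to case 2. A model with a strictly positive potential that is not a product of unary functions belongs to case 3. This covers Ising and Potts models at every finite nonzero coupling. Linear equations modulo 2 also belong to case 3, although their marginals can be computed in polynomial time.

Theorem 3 follows from Theorems 4, 6 and 7.

## 4 ANALYSING THE EXACT INFERENCE CAPACITY OF GNNS

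### 4.1 ON MPNNS AND BELIEF PROPAGATION

An MPNN may use arbitrary messages and arbitrary depth, so one might expect it to repair BP on some models. It cannot do so completely for any model.

**Theorem 4.** *MPNNs are exact for $\Gamma$ if and only if BP is exact for $\Gamma$. In that case BP reaches the true marginals after finitely many iterations.*

### 4.2 SUBGRAPH GNNS

For tame models, the Bethe approximation can be corrected by counting how many variables share each piece of information.

Fix a feasible instance. A set $A$ of variables defines a partition $\sigma_A$ of $R$, in which two solutions share a block if they agree on $A$. Write $\alpha\le\beta$ if $\beta$ refines $\alpha$. Thus $\alpha\vee\beta$ is the common refinement, $\alpha\wedge\beta$ is the finest common coarsening, and $0$ is the partition with one block.

Let $L$ be the lattice generated by $0$ and the $\sigma_i$. The letter $J$ always denotes an *irreducible* element of $L$. This means that $J\neq0$ and that the join $J_*$ of all elements of $L$ strictly below $J$ differs from $J$. Let $N_J$ be the number of variables $i$ with $J\le\sigma_i$. For such $i$ we regard $J$ and $J_*$ as partitions of $R_i$, and write $J[a]$ for the block containing $a$.

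A *pseudomarginal* $q$ consists of distributions $q_i$ on $R_i$ and $q_f$ on $R_f$ such that the $r$-th marginal of $q_f$ is $q_{f_r}$. Define

$$F(q)=\sum_f\mathbb E_{q_f}\log\Psi_f+\sum_{i\in V}\ \sum_{J\le\sigma_i}\frac{H_{q_i}(J\mid J_*)}{N_J}.\tag{2}$$

Here $H_{q_i}(J\mid J_*)$ is the conditional entropy of $J[a]$ given $J_*[a]$ for $a\sim q_i$. Every term of $F$ is concave.

**Theorem 5.** *If $\Gamma$ is tame, then $\log Z=\max_qF(q)$, and the true marginals attain the maximum. If $q$ is any maximizer and $q_i$ has support $R_i$, then*

$$p_i(a)=\prod_{J\le\sigma_i}\frac{q_i(J[a])}{q_i(J_*[a])}\qquad(a\in R_i).$$

Marking one node at a time is enough to recover everything that appears in Eq. 2.

**Theorem 6.** *If $\Gamma$ is tame, then ESANs with node marking are exact. Moreover, for every tuple $A$ of variables, the joint posterior $p(z_A)$ is a function of the colors $(c_j(i))_{i,j\in A}$. The partition function $Z$ is a function of $\{\{c_v\}\}_v$.*

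*Remark.* The same architecture therefore suffices for nodes, links and larger tuples, whatever the number of states and the arity of the potentials.

### 4.3 HIGHER-ORDER GNNS

**Theorem 7.** *If $\Gamma$ is not tame, there is a constant $C$ with the following property. For every $k\ge2$ there are two feasible instances, with at most $Ck$ nodes and maximum degree at most $C$, and a variable in each, such that the two variables have the same $k$-WL color and their marginals are at total variation distance at least $e^{-Ck}$.*

*Remark.* Suppose $\Gamma$ contains a symmetric pairwise potential $\Psi$ that is not block-rank-1. The proof then produces simple graphs with $\Psi$ on every edge and some observed nodes. It applies equally to GNNs run directly on these graphs.

## 5 EXTENDING THE CLASSIFICATION

### 5.1 APPROXIMATE INFERENCE

We say that $\Gamma$ *has soft evidence* if it contains the unary potential $1+\delta_a$ for every $a\in D$.

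**Corollary 8.** *Suppose $\Gamma$ has soft evidence and is not tame. For every $k\ge2$ and $0<\eta<1/2$ there are two feasible instances with $e^{O(k)}\log(1/\eta)$ nodes, variables $i,i'$ with the same $k$-WL color, and $U\subseteq D$, such that*

$$p(z_i\in U)\ge1-\eta,\qquad p'(z_{i'}\in U)\le\eta .$$

*Remark.* With soft evidence, either a subgraph GNN is exact, or every GNN of fixed order estimates these probabilities no better, in the worst case, than the constant answer $1/2$.

### 5.2 PARTITION FUNCTIONS

Computing $Z$ for instances without evidence is the weighted counting constraint satisfaction problem $\#\mathrm{CSP}(\Gamma)$.

**Corollary 9.** *If $\Gamma$ is tame, instances not distinguished by 3-WL have equal partition functions. Otherwise, for every $k\ge2$ there are two instances without evidence, with $O(k)$ nodes and different partition functions, that $k$-WL does not distinguish.*

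## 6 CONCLUSION

We have determined the order of GNN that exact inference requires for every finite-state graphical model. Beyond the models that BP solves, one marked node solves exactly the remaining tame models, and no sublinear order solves any more. These results concern the worst-case expressiveness of deterministic networks. They do not cover continuous states, or approximation to constant accuracy at bounded degree.

# Appendix

## A EXTENDED RELATED WORKS

**Counting complexity.** Building on Bulatov (2013) and Dyer & Richerby (2013), Cai et al. (2016) proved that for nonnegative algebraic weights, $\#\mathrm{CSP}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is balanced and is #P-hard otherwise. We use their definition. Their theorem does not give our lower bound, because a GNN may apply an arbitrarily expensive function to its colors. Their algorithm relies on an ordering of the variables, so it does not give our upper bound.

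**Definability.** The decision CSPs expressible in counting logic with boundedly many variables are those of bounded width (Atserias et al., 2009; Barto & Kozik, 2014), and the width hierarchy collapses (Barto, 2016). Butti & Dalmau (2021) treat 1-WL, and Dawar & Wang (2015; 2016) treat optimization. For counting, Dawar & Wilsenach (2020) prove a linear lower bound for perfect matchings, and Atserias et al. (2021) compare WL equivalence with counting homomorphisms into fixed graphs. We know of no earlier classification for partition functions or marginals.

**Techniques.** Eq. 4 below is a factorization of the kind found in lattice conditional independence models (Andersson & Perlman, 1993). Concave reweighted Bethe functionals go back to Wainwright et al. (2005), and averaging them over color classes is used in lifted inference (Mladenov et al., 2014). Lemma 14 is a form of the known singleton consistency argument for majority operations (Baker & Pixley, 1975; Chen et al., 2013). Lemma 15 adapts the constructions of Cai et al. (1992) and Atserias et al. (2009). The algebra in Appendix C.3 follows Bulatov & Dalmau (2007) and Gumm (1979). Realizing pseudomarginals in covers follows Vontobel (2013), and removing evidence follows Lovász (2006).

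## B PROOF W.R.T. SUBGRAPH GNNS

We use the following fact in all three main proofs.

**Lemma 10.** *If a finite sum $\sum_sc_sx_s^t$, with all $x_s>0$, vanishes for all large integers $t$, then it vanishes for all real $t$.*

*Proof.* Combine equal bases. The Vandermonde determinant shows that all resulting coefficients are zero. ∎

In the rest of this section $\Gamma$ is tame, with majority polymorphism $m$.

### B.1 THE LATTICE OF A TAME INSTANCE

Fix a feasible instance. For a partition $\alpha$ of $R$, let $p_\alpha(z)$ be the probability of the block containing $z$. Let $P_\alpha$ be conditional expectation given $\alpha$, an orthogonal projection in $L^2(p)$.

**Lemma 11.** *The lattice $L$ is distributive. For $\alpha,\beta\in L$ we have $P_\alpha P_\beta=P_{\alpha\wedge\beta}$ and $p_{\alpha\vee\beta}\,p_{\alpha\wedge\beta}=p_\alpha p_\beta$.*

*Proof.* The set $R$ is closed under $m$, and each $\sigma_i$ is a congruence of the algebra $(R,m)$. The congruences of an algebra with a majority operation form a distributive sublattice of the partition lattice (Burris & Sankappanavar, 1981, Sections II.5 and II.12). Hence $L$ is distributive.

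By balance, $z_A$ and $z_{A'}$ are independent within each block of $\sigma_A\wedge\sigma_{A'}$. This also holds for overlapping sets, by placing evidence on $A\cap A'$. Thus $P_{\sigma_A}P_{\sigma_{A'}}=P_{\sigma_A\wedge\sigma_{A'}}$, and these projections commute.

By distributivity, every $\alpha\in L$ is a meet of partitions $\sigma_A$. A product of commuting projections projects onto the intersection of their ranges, so $P_\alpha$ is the product of the corresponding $P_{\sigma_A}$. This gives the first identity. For the second, apply the first to the indicator of the $\beta$-block of $z$ and evaluate at $z$. ∎

In a distributive lattice, $J\le\alpha\vee\beta$ implies $J\le\alpha$ or $J\le\beta$. In particular $N_J\ge1$.

A *valuation* is a map $v$ from $L$ to a vector space with $v(\alpha\vee\beta)+v(\alpha\wedge\beta)=v(\alpha)+v(\beta)$. Every valuation satisfies

$$v(\alpha)=v(0)+\sum_{J\le\alpha}\big(v(J)-v(J_*)\big).\tag{3}$$

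Indeed, both sides are valuations, and the equality follows by induction on $\alpha$, treating irreducible elements and proper joins separately. By Lemma 11, $\alpha\mapsto\log p_\alpha$ is a valuation, so

$$p_\alpha=\prod_{J\le\alpha}\kappa_J,\qquad\text{where }\kappa_J=p_J/p_{J_*}.\tag{4}$$

**Lemma 12.** *The set $W_J=\{i\mid J\le\sigma_i\}$ is connected, where two variables are adjacent if they share a factor.*

*Proof.* Let $U=V\setminus W_J$. Then $J\not\le\sigma_U$, so some solutions $z,z'$ agree on $U$ and lie in different $J$-blocks. Suppose $W_J$ splits into nonempty sets $W,W'$ with no factor meeting both. The assignment equal to $z$ on $U\cup W$ and to $z'$ on $U\cup W'$ is a solution. It lies in the $J$-block of $z$, because it agrees with $z$ at a variable of $W$. It likewise lies in the $J$-block of $z'$, a contradiction. ∎

The next lemma is the key step. It uses the balance of other instances built from the given one.

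**Lemma 13.** *Let $g$ be one of the functions $\log\Psi_f$ or $\log\kappa_J$ on $R$. Then $\alpha\mapsto P_\alpha g$ is a valuation.*

*Proof.* Let $h=\Psi_f$ or $h=p_{\sigma_A}$. For every integer $t\ge0$, the distribution $p^{(t)}\propto p\,h^t$ is the marginal on $V$ of an instance. In the first case, add $t$ copies of $f$. In the second, glue $t$ further copies of the whole instance along $A$.

The distribution $p^{(t)}$ has support $R$, and hence the same lattice $L$. The proof of Lemma 11 applies to it. Since $p^{(t)}_\alpha\propto p_\alpha P_\alpha(h^t)$, with a constant independent of $\alpha$, we get

$$P_{\alpha\vee\beta}(h^t)\,P_{\alpha\wedge\beta}(h^t)=P_\alpha(h^t)\,P_\beta(h^t).$$

By Lemma 10 this holds, at each point of $R$, for all real $t$. Differentiating at $t=0$ shows that $\alpha\mapsto P_\alpha\log h$ is a valuation.

Finally, every $\gamma\in L$ is a meet of partitions $\sigma_A$, and these partitions are closed under joins. Inclusion–exclusion for the valuation $\gamma\mapsto\log p_\gamma$ therefore writes $\log p_\gamma$ as a linear combination of the functions $\log p_{\sigma_A}$. The claim for $\log\kappa_J$ follows by linearity. ∎

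### B.2 PROOF OF THEOREM 5

Let $q$ be a pseudomarginal. For $i\in W_J$, the distribution $q_i$ induces a law on the blocks of $J$. If $i$ lies in the scope of $f$, then $q_f$ induces the same law. By Lemma 12 there is therefore one law $q_J$, induced by every variable or factor $v$ with $J\le\sigma_v$. Here $\sigma_f$ is the partition defined by the scope of $f$.

Put $\Delta_J=P_J-P_{J_*}$. Define a linear functional on functions $g:R\to\mathbb R$ by

$$\Lambda(g)=\mathbb E_p\,g+\sum_J\mathbb E_{q_J}\Delta_Jg .$$

Let $g$ be as in Lemma 13, and suppose $g=P_{\sigma_v}g$ for a variable or factor $v$. If $J\not\le\sigma_v$, then $J\wedge\sigma_v=J_*\wedge\sigma_v$, so $\Delta_Jg=0$ by Lemma 11. Also, Eq. 3 gives $g=\mathbb E_p\,g+\sum_{J\le\sigma_v}\Delta_Jg$. Hence $\Lambda(g)=\mathbb E_{q_v}g$.

Eq. 4 with $\alpha=\sigma_V$ says that

$$\sum_f\log\Psi_f=\log Z+\sum_J\log\kappa_J\qquad\text{on }R.$$

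Apply $\Lambda$, which fixes constants, and substitute in Eq. 2. Each $J$ occurs there $N_J$ times, so

$$\log Z-F(q)=\sum_J\Big(-H_{q_J}(J\mid J_*)-\mathbb E_{q_J}\log\kappa_J\Big).$$

Each summand is the conditional Kullback-Leibler divergence between the laws of the $J$-block given the $J_*$-block under $q_J$ and under $p$. Thus $F(q)\le\log Z$, with equality for the true marginals.

At a maximizer all these divergences vanish. If $q_i$ has support $R_i$, this gives $\kappa_J(a)=q_i(J[a])/q_i(J_*[a])$ for every $J\le\sigma_i$. Eq. 4 with $\alpha=\sigma_i$ completes the proof. ∎

### B.3 COMPUTING THE SUPPORTS

Consider any instance, feasible or not. Given sets $D_i\subseteq D$, let

$$S_f=\{x\in\operatorname{supp}\Psi_f\mid x_r\in D_{f_r}\text{ for all }r\}.$$

A *step* $(f,r,r')$ goes from $f_r$ to $f_{r'}$ and carries the relation $\{(x_r,x_{r'})\mid x\in S_f\}$. We allow $r=r'$. A walk $\omega$ carries the composition of the relations of its steps, and $\omega(a)$ denotes the image of $a$. The empty walk at $i$ carries the identity on $D_i$.

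Start with all $D_i=D$. In each round, delete from every $D_i$ each $a$ such that $a\notin\omega(a)$ for some closed walk $\omega$ at $i$. Repeat until nothing changes. For the final sets, call a partial assignment $(a_i)_{i\in A}$ with $a_i\in D_i$ *coherent* if $a_j\in\omega(a_i)$ for all $i,j\in A$ and all walks $\omega$ from $i$ to $j$.

**Lemma 14.** *The instance is feasible if and only if all final sets $D_i$ are nonempty. In that case a partial assignment extends to a solution if and only if it is coherent.*

*Proof.* The values of a solution are never deleted, and its restrictions are coherent. Conversely, suppose that all $D_i$ are nonempty. By induction on the rounds, all $D_i$, all $S_f$ and all walk relations are closed under $m$. The closed walks $(f,r,r)$ show that $S_f$ projects onto each $D_{f_r}$. So the relation of a walk from $i$ to $j$ projects onto both $D_i$ and $D_j$.

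Let $(a_i)_{i\in A}$ be coherent, and let $j\notin A$. Consider the sets $X=\omega(a_i)\subseteq D_j$, for walks $\omega$ from some $i\in A$ to $j$. They have two properties.

- Any two intersect. This is coherence along one walk followed by the reverse of the other.
- If two of $b_1,b_2,b_3\in D_j$ lie in $X$, then $m(b_1,b_2,b_3)\in X$. Indeed, the remaining one lies in some $\omega(a')$, and the majority of $a_i,a_i,a'$ is $a_i$.

Given $\ell\ge3$ such sets, choose by induction $b_s$ in all of them except possibly the $s$-th, for $s=1,2,3$. Then $m(b_1,b_2,b_3)$ lies in all $\ell$. So some element of $D_j$ lies in every $X$, and it extends the assignment coherently.

Continuing gives a total coherent assignment $z$. For each $f$, any two coordinates of $z_f$ are matched by a tuple of $S_f$. The same induction, taking the majority of three tuples, matches all coordinates. Hence $z$ is a solution. ∎

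### B.4 PROOF OF THEOREM 6

Call data attached to a node $v$ *visible* if they are a function of $c_v$. We use three consequences of the update rule.

- The color $c_v$ determines $c_v(v)$, and $c_v(u)$ determines $c_v$.
- The colorings $v\mapsto c_v$ and $v\mapsto c_v(u)$ are *equitable*: a color determines the number of neighbors of each color.
- The color $c_u(u)$ determines the multiset of the $c_v(u)$ over the component of $u$. Indeed, the class of $u$ has size one, and counting edges between adjacent classes determines all other sizes.

**The supports are visible.** Suppose the sets $D_i$ in some round of Appendix B.3 are visible. In the copy with $i$ marked, message passing computes the set of relations carried by walks from $i$ to $j$. This set is thus a function of $c_j(i)$. Taking $j=i$ shows that the sets of the next round are visible.

By Lemma 14, the multiset of colors determines feasibility, so we may assume that the instance is feasible. The lemma also shows that $R_i$ is visible, and that $R_{ij}$ is a function of $c_i$ and $c_j(i)$. Marking a factor $f$ identifies each variable of its scope through the ports. Hence $R_f$ is visible too.

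**The entropy terms are visible.** The relation $R_{ij}$ determines $\sigma_i\wedge\sigma_j$ as a partition of $R_i$. This partition is $0$ for $j$ outside the component of $i$. By distributivity, these partitions and $0$ generate $\{\alpha\in L\mid\alpha\le\sigma_i\}$. So the irreducibles $J\le\sigma_i$, the partitions $J_*$ and the numbers $N_J=|\{j\mid J\le\sigma_i\wedge\sigma_j\}|$ are visible.

**Averaging.** Take two feasible instances, color them separately, and form their disjoint union. This does not change the data above. Let $q_v$ be the average of the true marginals over the color class of $v$ in the union.

For a class of factors and a position $r$, equitability implies that $f\mapsto f_r$ maps the class onto one class of variables, with fibers of equal size. Therefore $q$ is a pseudomarginal. Nodes of the same color contribute the same concave function to Eq. 2, so $F(q)\ge F(p)=\log Z$. Thus $q$ is a maximizer, and each $q_i$ has support $R_i$. By Theorem 5, variables of the same color have the same marginal.

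**Partition functions.** The restriction of $q$ to each instance maximizes that instance's functional, because the two functionals add. If the instances have the same multiset of colors, the two values of Eq. 2 agree. Hence so do the partition functions.

**Joint posteriors.** By Lemma 14, the relations $R_{ij}$ with $i,j\in A$ determine the support of $p(z_A)$. On this support, $p(z_A)=\prod_{J\le\sigma_A}\kappa_J$. Assign each such $J$ to the first $i\in A$ with $J\le\sigma_i$. The assignment is determined by the $R_{ij}$ and the visible data at $i$, and $\kappa_J$ is determined by $p_i$. ∎

## C PROOF W.R.T. HIGHER-ORDER GNNS

A *gadget* is an instance with some disjoint tuples of variables, called terminals. It *realizes* the function obtained by summing its weight over all other variables. Gluing gadgets along terminals multiplies these functions. All gadgets below depend only on $\Gamma$.

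### C.1 TWISTED INSTANCES: A TOOL FOR THE PROOF

Let $B$ be a connected cubic graph with $O(k)$ vertices in which deleting any set $X$ of at most $2k+1$ vertices leaves a component $C(X)$ containing more than half of all vertices. Cubic expanders provide such graphs (Cai et al., 1992). Note that $X\subseteq X'$ implies $C(X')\subseteq C(X)$.

Fix a vertex $v_0$ and a vertex $v_1\in C(\{v_0\}\cup\mathcal N(v_0))$. Orient the edges, and let $\epsilon_{v,e}=\pm1$ be the incidence signs.

Let $H$ be a finite abelian group. For a *charge* $\chi:V(B)\to H$, build an instance as follows.

- Each edge $e$ has terminals $y_{e,h}$, $h\in H$. They carry gadgets in a pattern that is invariant under translation of $h$.
- Each vertex $v$, with edges $e_1,e_2,e_3$, has a gadget $T_v$. A copy of $T_v$ is placed on $(y_{e_1,h_1},y_{e_2,h_2},y_{e_3,h_3})$ whenever $\sum_s\epsilon_{v,e_s}h_s=\chi(v)$. The copies at $v_0$ may share one extra terminal.

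The instance has $O(k)$ nodes and bounded degree. Every node has a *home*, the edge or vertex of $B$ for which it was created. Variables whose home is $v_0$ or an edge at $v_0$ are *anchors*. Write $I_0$ for the instance with zero charge, and $I_{g,v}$ for the instance with charge $g$ at $v$ and zero elsewhere.

**Lemma 15.** *Every anchor has the same $k$-WL color in $I_0$ and $I_{g,v_1}$. This remains true after adding the same evidence on anchors in both instances. Duplicator can win using only bijections that fix all anchors.*

*Proof.* Index the copies of each $T_v$ by $(h_1,h_2)$. All the instances then have the same labeled nodes. The graphs of $I_0$ and $I_{g,v}$ differ only in edges incident to nodes with home $v$.

Translating the terminals of an edge gives an isomorphism that shifts charge between its ends. Hence a path from $v'$ to $v$ in $B$ gives an isomorphism $I_{g,v'}\to I_{g,v}$. It preserves homes, and it fixes every node whose home is not a vertex or edge of the path.

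For a position of the game, let $X$ consist of $v_0$ and the vertices that are homes, or ends of homes, of pebbled nodes. Duplicator maintains a vertex $v\in C(X)$ and an isomorphism $\varphi:I_{g,v}\to I_{g,v_1}$ that preserves homes and fixes the anchors, with every pebble pair of the form $(x,\varphi(x))$. No pebbled node has home $v$, so the pebbles define a partial isomorphism from $I_0$. Initially $v=v_1$ and $\varphi$ is the identity.

When Spoiler lifts a pair, let $X^-$ be the set for the remaining pebbles. For each home $\theta$, let $X_\theta$ be the set that would result from placing the pebble there. Choose $v_\theta\in C(X_\theta)$. Both $v$ and $v_\theta$ lie in $C(X^-)$. A path between them in that component gives an isomorphism $\tau_\theta:I_{g,v_\theta}\to I_{g,v}$. It fixes the remaining pebbled nodes, the anchors and any evidence on the anchors.

Duplicator plays $\varphi\tau_\theta$ on the nodes with home $\theta$. This is a bijection, since each of these maps preserves homes. If Spoiler chooses a node with home $\theta$, she continues with $v_\theta$ and $\varphi\tau_\theta$. ∎

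### C.2 PROOF OF THEOREM 7 FOR UNBALANCED MODELS

**A positive kernel.** Some matrix $M$ in Eq. 1 has two linearly independent rows with intersecting supports. Two copies of its instance, glued along $A'$, realize $MM^\top$. Let $S\subseteq D^A$ be the component containing those rows in the support graph of $MM^\top$.

A chain of gadgets realizes $K=(MM^\top)^{|S|}$. This symmetric matrix vanishes between $S$ and its complement. On $S$ it is strictly positive and has rank at least two. Evidence on one terminal realizes each unary function $K(\cdot,x)$, $x\in S$.

Group identical rows of $K|_S$ into classes, and let $n_x$ be the size of class $x$. Choose positive integers $d_y$ such that $u=\prod_{y\in S}K(\cdot,y)^{d_y}$ takes distinct values on distinct classes. This only requires $(d_y)$ to avoid finitely many hyperplanes.

Let $s$ be the class maximizing $u$. Let $t$ maximize $u$ among the classes whose rows are not proportional to that of $s$. Every other unordered pair $\{x,x'\}$ with nonproportional rows satisfies

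$$u(x)u(x')<u(s)u(t),\tag{5}$$

because at least one of the two rows is not proportional to that of $s$.

**The construction.** Take $H=\mathbb Z_2$. Put the unary function $u^N$ on every terminal, which confines its value to $S$. At every vertex use

$$T(x_1,x_2,x_3)=\sum_{y\in S}K(y,s)^aK(y,t)^b\,K(y,x_1)K(y,x_2)K(y,x_3).$$

The integers $a,b\ge0$ and $N\ge1$ are chosen below.

An edge carries an ordered pair of classes $\pi=(\pi^0,\pi^1)$, with weight $\nu(\pi)=\prod_hn_{\pi^h}u(\pi^h)^N$. A vertex of charge $c$ contributes

$$Q_c(\pi_1,\pi_2,\pi_3)=\prod_{h_1+h_2+h_3=c}T(\pi_1^{h_1},\pi_2^{h_2},\pi_3^{h_3}).$$

Let $Q^\pm=(Q_0\pm Q_1)/2$. Swapping the entries of any one pair preserves $Q^+$ and negates $Q^-$. If one pair has proportional rows, then $Q^-=0$, since each entry of that pair occurs exactly twice in each product.

Substitute $Q_c=Q^++(-1)^cQ^-$ in the partition function and expand. A term with $Q^+$ at one end of an edge and $Q^-$ at the other cancels when that edge's pair is swapped. As $B$ is connected, only two terms survive. With $I_1=I_{1,v_1}$,

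$$Z(I_0)=Z^++Z^-,\qquad Z(I_1)=Z^+-Z^-,\tag{6}$$

where $Z^\pm$ uses $Q^\pm$ at every vertex. We must show that $Z^-$ does not cancel as well.

**Choosing $a$ and $b$.** Let $\pi_*=(s,t)$ and $G(a,b)=\sum_{y\in S}K(y,s)^aK(y,t)^b$. We claim that $\lambda=Q^-(\pi_*,\pi_*,\pi_*)$ is nonzero for some $a,b$. Otherwise

$$G(a+3,b)\,G(a+1,b+2)^3=G(a+2,b+1)^3\,G(a,b+3)$$

for all integers $a,b\ge0$. Lemma 10, applied in each variable, extends this to all real $a,b$. Set $a=-3-b$. We find that

$$\phi(b)=\log G(-b,b)=\log\sum_{y\in S}\big(K(y,t)/K(y,s)\big)^b$$

has zero third differences on the integers, so its second difference is constant. The constant is positive, because the ratios are not all equal and $\phi$ is therefore strictly convex. So $\phi$ grows quadratically, contradicting $\phi(b)=O(1+|b|)$. Fix $a,b$ with $\lambda\ne0$.

**Choosing $N$.** The number $Z^-$ is the contraction, along the edges of $B$, of copies of the tensor

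$$\Theta_N(\pi_1,\pi_2,\pi_3)=Q^-(\pi_1,\pi_2,\pi_3)\sqrt{\nu(\pi_1)\nu(\pi_2)\nu(\pi_3)} .$$

Pairs with proportional rows contribute zero. By Eq. 5, as $N\to\infty$,

$$\frac{\Theta_N}{\lambda\,\nu(\pi_*)^{3/2}}\longrightarrow\xi\otimes\xi\otimes\xi,\qquad\xi=\mathbf 1_{(s,t)}-\mathbf 1_{(t,s)}.$$

Choose an orthonormal basis in which all coordinates of $\xi$ are positive. For some fixed $N$, all entries of $\Theta_N$ in this basis are nonzero and have the same sign. Contraction is invariant under an orthogonal change of basis, so in this basis $Z^-$ is a sum without cancellation. Hence $|Z^-|\ge e^{-O(k)}$. The choice of $N$ does not depend on $B$.

Both partition functions in Eq. 6 are positive and at most $e^{O(k)}$. Therefore

$$\big|\log Z(I_0)-\log Z(I_1)\big|\ge e^{-O(k)}.$$

**Passing to marginals.** Let $E$ be the event that both terminals of a fixed edge at $v_0$ equal one fixed tuple in $S$. With $E$ imposed, the expansion in Eq. 6 remains valid and $Z^-$ vanishes. So $E$ has the same positive weight in both instances, and its probabilities satisfy $p(E)/p'(E)=Z(I_1)/Z(I_0)$.

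By the chain rule, each of $p(E),p'(E)$ is a product of $2|A|$ marginal probabilities of anchors, with evidence on the preceding anchors. For one of these factors, the logarithms differ by at least $e^{-O(k)}$. Every positive probability in an instance of size $O(k)$ is at least $e^{-O(k)}$. So the two marginals differ by at least $e^{-O(k)}$. By Lemma 15, their variables have the same color. ∎

### C.3 PROOF OF THEOREM 7 FOR BALANCED MODELS

Now $\Gamma$ is balanced and has no majority polymorphism. Call a relation *definable* if it is the support of a function realized by a gadget. Definable relations are closed under conjunction, projection and fixing coordinates. By balance they are *rectangular* across every split of their coordinates: if they contain $(x,y)$, $(x,y')$ and $(x',y)$, then they contain $(x',y')$.

**Finding a group.** Build an instance with a variable $z_{abc}$ for each $(a,b,c)\in D^3$, and with evidence $z_{aaa}=a$. For each $\Psi\in\Gamma$ and all $x,x',x''\in\operatorname{supp}\Psi$, place $\Psi$ on $(z_{x_rx'_rx''_r})_r$. The solutions are exactly the polymorphisms that send each $(a,a,a)$ to $a$.

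Let $\rho$ be the ternary relation defined on the terminals $(z_{baa})$, $(z_{aba})$, $(z_{aab})$, each indexed by the pairs $a\ne b$. Permuting the arguments of a polymorphism shows that $\rho$ is symmetric. Let $\rho_2$ be its binary projection, and put $o=(a)_{a\ne b}$ and $o'=(b)_{a\ne b}$.

The three coordinate projections give $(o',o,o),(o,o',o),(o,o,o')\in\rho$. There is no majority polymorphism, so $(o,o,o)\notin\rho$. Rectangularity gives $(o',o')\in\rho_2$. This means that there is a polymorphism $\mu$ with

$$\mu(b,a,a)=\mu(a,a,b)=b\qquad\text{for all }a,b.$$

It preserves every definable relation.

Let $\Omega=\{x\mid(x,o)\in\rho_2\}$, which contains $o$ and $o'$. For $x,y\in\Omega$, rectangularity gives $(x,y)\in\rho_2$, so $(x,y,w)\in\rho$ for some $w$. Any such $w$ lies in $\Omega$, since $(w,x),(o,x),(o,o)\in\rho_2$.

Write $x\equiv x'$ if $(x,y,w),(x',y,w)\in\rho$ for some $y,w$. By rectangularity, $x$ and $x'$ then have exactly the same completions. So $\equiv$ is a definable equivalence on $\Omega$, and $o\not\equiv o'$. On $H=\Omega/{\equiv}$, any two coordinates $x,y$ of $\rho$ determine the third, which we denote by $x\circ y$.

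Define $x+y=o\circ(x\circ y)$. By the symmetry of $\rho$, this operation is commutative, has identity $o$, and has bijective translations. Its graph is definable, so it is preserved by the action of $\mu$ on $H$. Hence

$$\mu(x,o,y)=\mu(x+o,\,o+o,\,o+y)=\mu(x,o,o)+\mu(o,o,y)=x+y,$$

$$(x+y)+w=\mu(x+y,\,o+o,\,o+w)=\mu(x,o,o)+\mu(y,o,w)=x+(y+w).$$

Thus $H$ is a nontrivial abelian group, and every equation $\sum_s\pm x_s=h$ over $H$ is definable.

**The construction.** On each edge impose $y_{e,h'}-y_{e,h}=h'-h$ for all $h\ne h'$. Equivalently, $y_{e,h}=y_e+h$ for some $y_e\in H$. Let $T_v$ impose $\sum_s\epsilon_{v,e_s}x_s=0$, with the extra terminal $x_0$ added to the left side when $v=v_0$. The constraints become

$$\sum_{e\ni v}\epsilon_{v,e}\,y_e+\chi(v)+\mathbf 1_{v=v_0}\,x_0=0\qquad(v\in V(B)).$$

As $B$ is connected, these are solvable exactly when $x_0=-\sum_v\chi(v)$. For $g\ne0$, both $I_0$ and $I_{g,v_1}$ are therefore feasible, and they confine the tuple $x_0$ to different classes of $\equiv$.

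Let $\zeta$ be a most likely value of $x_0$ in $I_0$. Its probability is at least a constant there, and zero in $I_{g,v_1}$. Take the shortest prefix of $\zeta$ that has probability zero in $I_{g,v_1}$, and impose all but its last coordinate as evidence. Both instances remain feasible. The marginals of that last coordinate differ by at least a constant, and its colors agree by Lemma 15. ∎

## D PROOF W.R.T. MPNNS

After $t$ iterations, the BP belief at $i$ is the root marginal of the computation tree obtained by unrolling the instance from $i$ through $t$ layers of factors (Weiss, 2000). A message from $i$ to a factor is the root marginal of the tree with that branch removed. These trees are instances, and every solution lifts to them. They are determined by 1-WL colors, so if BP is exact then MPNNs are exact.

From now on, suppose that MPNNs are exact. By Theorem 7, $\Gamma$ is balanced.

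An *$\ell$-cover* of an instance has $\ell$ copies of every variable and factor. For each port $(f,r)$, it matches the copies of $f$ bijectively with the copies of $f_r$. A cover of a feasible instance is feasible. Each copy of a variable has the 1-WL color of the original, and hence the same marginal.

### D.1 SHARED INFORMATION IS UNIFORM

**Lemma 16.** *For every feasible instance and every variable $i$, the ratio $p_i(z_i)/p(z_i\mid z_{-i})$ is the same for all solutions $z$.*

*Proof.* By balance, the matrix $w(z_i,z_{-i})$ splits into blocks $\beta$ of rank one. The ratio equals $p(\beta)$ for the block containing $z$. It therefore suffices to show that $W_\beta(t)=\sum_{z\in\beta}w(z)^t$ is independent of $\beta$ at $t=1$.

For an integer $t\ge2$, repeat every factor $t$ times. The block is determined by $z_i$, and its probability is now proportional to $W_\beta(t)$. This instance has a 2-cover with weight

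$$w(z_i,z_{-i})^{t-1}\,w(z'_i,z'_{-i})^{t-1}\,w(z_i,z'_{-i})\,w(z'_i,z_{-i}).$$

All four arguments must belong to the same block. As that block has rank one, its probability in the cover is proportional to $W_\beta(t)^2$.

The two laws of $z_i$ agree, so $W_\beta(t)$ is independent of $\beta$ for every integer $t\ge2$. Lemma 10 extends this to $t=1$. ∎

We use the lemma in the following form.

$(*)$ Consider two feasible rooted instances. Suppose every solution of the first has a counterpart in the second with the same root value, and the same conditional probability of that value given all other variables. Then the first root marginal is the second one conditioned on the support of the first.

### D.2 PROOF OF THEOREM 4

**BP stabilizes.** For $t\ge1$, a solution of a computation tree of depth $t+1$ restricts to the tree of depth $t$, and the factors at the root are unchanged. By $(*)$, each belief and each variable-to-factor message can change only when its support shrinks. Thus BP reaches a fixed point after finitely many iterations. Let $b_i,b_f$ be its beliefs. They are well defined, because solutions lift to the trees.

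**The beliefs are correct up to support.** We may assume that no scope repeats a variable. Otherwise, let $\ell$ be the largest arity, and pass to the $\ell$-cover in which copy $s$ of $f$ uses copy $s+r\bmod\ell$ of $f_r$. This changes neither marginals nor beliefs.

Lifting a solution to a deep computation tree now preserves the conditional probability at the root. By $(*)$, $p_i$ is $b_i$ conditioned on $R_i$.

**The supports agree.** At a fixed point, $b_f$ is supported in $\operatorname{supp}\Psi_f$ and has $r$-th marginal $b_{f_r}$. These consistency equations and the normalizations have rational coefficients. They therefore have a nonnegative rational solution $b'$ with the same supports as $b$. Let $\ell$ be a common denominator.

Give the value $a$ to $\ell b'_i(a)$ copies of $i$, and the tuple $x$ to $\ell b'_f(x)$ copies of $f$. At each port, match copies with equal values. The result is an $\ell$-cover together with a solution in which every $a\in\operatorname{supp}b_i$ occurs at some copy of $i$. That copy has marginal $p_i$, so $a\in R_i$. Hence $b_i=p_i$. ∎

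## E PROOF W.R.T. THE EXTENSIONS

### E.1 PROOF OF COROLLARY 8

Take the two instances from Appendix C and the anchor $i$ with marginals $p_i\ne p_i'$. In each case, glue $N$ copies of the instance at $i$. The marginals become proportional to $p_i^N$ and $(p'_i)^N$.

Let $\bar p=(p_i+p'_i)/2$. Attach the same soft evidence to $i$ in both instances, so that on the support of $\bar p$ its product is proportional to $\bar p^{\,-N}$ up to a factor of two. The unnormalized marginals are then $(p_i/\bar p)^N$ and $(p'_i/\bar p)^N$, up to that factor.

Put $U=\{a\mid p_i(a)>p'_i(a)\}$. The ratio $p_i/\bar p$ is at most 1 outside $U$, and at least $1+e^{-O(k)}$ somewhere in $U$. The same holds for $p'_i/\bar p$ with $U$ replaced by its complement. Hence $N=e^{O(k)}\log(1/\eta)$ gives the stated probabilities.

Duplicator plays the strategy of Lemma 15 separately in each copy and fixes the added factors and ports. Her bijections all fix $i$, so they combine into a winning strategy. ∎

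### E.2 PROOF OF COROLLARY 9

The tame case follows from Theorem 6. Otherwise, Appendix C gives twisted instances $I,I'$ with $Z(I)\ne Z(I')$. In C.2 take $I_0,I_1$. In C.3 add the evidence $x_0=\zeta$ to both instances. No variable carries conflicting evidence.

For each $a\in D$, merge all variables with evidence $a$ into one variable $r_a$, creating it if necessary. Then delete the evidence. This gives gadgets $I^\circ,I'^\circ$ without evidence, with terminal $(r_a)_{a\in D}$. At the value $\iota=(a)_{a\in D}$ they realize $Z(I)$ and $Z(I')$.

Consider the functions on $D^D$ realized by gadgets without evidence. They include 1 and are closed under products. Let $\mathcal O$ be the set of points at which each of them takes the same value as at $\iota$. Their linear span contains $\mathbf 1_{\mathcal O}$. To see this, take for each point outside $\mathcal O$ a function in the span that is 0 there and 1 on $\mathcal O$, and multiply these functions.

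Write $\mathbf 1_{\mathcal O}=\sum_s\lambda_sE_s$, where the gadgets $E_s$ depend only on $\Gamma$. Gluing along the terminal gives

$$|\mathcal O|\,Z(I)=\sum_s\lambda_sZ(I^\circ E_s),$$

and likewise for $I'$. So $Z(I^\circ E_s)\ne Z(I'^\circ E_s)$ for some $s$.

Give the variables $r_a$ and the nodes of $E_s$ the home $v_0$. The isomorphisms used in Lemma 15 respect evidence, so they descend to the merged instances and fix these nodes. Duplicator's strategy therefore applies unchanged. ∎
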